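\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde E}
\newcommand{\hQ}{\widehat Q}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The limits of superefficient estimation of the drift of fractional Brownian motion in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe a $d$-dimensional fractional Brownian motion with an unknown deterministic drift, and ask how small the quadratic risk at zero drift can be for an estimator that is nowhere worse than the observed path. For a fixed Hurst parameter $H\in(0,1)$ and $d\to\infty$, the logarithm of this least risk is $-dI-(\kappa+o(1))\sqrt{d\log d}$, where $I$ and $\kappa$ are given by the spectrum of the covariance. For estimators adapted to the filtration of the whole process, the first term is unchanged and the second is multiplied by $\sqrt{(2H+1)/(2H+2)}$. For estimators that use only the current value of the process, like those of Es-Sebaiy, Ouassou and Ouknine, the best exponent is $(1-\log2)/2$, which is strictly smaller than $I$.
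\end{abstract}

\section{Introduction}

Let $H\in(0,1)$ and let $B=(B^1,\dots,B^d)$ be a fractional Brownian motion (fBm) on $[0,1]$. Its coordinates are independent centered Gaussian processes with covariance
\[\Gamma(s,t)=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right).\]
We observe $X=\theta+B$ and write $P_\theta$ for its law. As in \cite{EOO}, the drift $\theta$ belongs to the space $M$ of functions whose coordinates are primitives of square integrable functions and lie in the Cameron-Martin space $I_{0^+}^{H+1/2}(L^2[0,1])$. With $p=2H+1$, we normalize the quadratic risk by
\[\|f\|^2=p\int_0^1|f_t|^2dt,\qquad \R(\theta,\delta)=E_\theta\|\delta-\theta\|^2.\]
The natural estimator $X$ then has risk $d$. By self-similarity, the unit horizon is no restriction.

For a normal vector $Y$ in $\mathbb R^d$ with identity covariance and $d\ge3$, Stein \cite{S} showed that $Y$ is an inadmissible estimator of its mean. James and Stein \cite{JS} gave the improvement $(1-(d-2)/|Y|^2)Y$, and its positive part is better still (see \cite{LC}). Berger and Wolpert \cite{BW} and Privault and R\'eveillac \cite{PR} obtained such improvements for the drift of a Gaussian process, using the whole path. Sobolev risks are treated in \cite{MPT}. For fBm with $H<1/2$ and $d\geq3$, Es-Sebaiy, Ouassou and Ouknine \cite{EOO} improved on $X$ by estimators of the form
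\begin{equation}\label{eoo}
\delta_t=\Big(1-at^{2H}\frac{r(|X_t|^2)}{|X_t|^2}\Big)X_t,
\end{equation}
with $0<a\le2(d-2)$ and $r$ differentiable, increasing and valued in $[0,1]$. For $r=1$ and $a=d-2$, the risk at $\theta=0$ drops from $d$ to $2$.

We determine how far this reduction can go. Let $\rho_d$ be the infimum of $\R(0,\delta)$ over all estimators such that
\begin{equation}\label{dom}
\R(\theta,\delta)\le d\qquad\text{for all }\theta\in M.
\end{equation}
Let $\rho_d^{\rm ad}$ be the same infimum over \emph{adapted} estimators, meaning those that are progressively measurable for $\mathcal F_t=\sigma(X_s,\,s\le t)$. (In \cite{EOO} the word refers to the separate filtrations of the coordinates. We use the joint filtration, so that (\ref{eoo}) is adapted.) Let $\rho_d^{\rm mem}$ be the infimum over \emph{memoryless} estimators $\delta_t=g(X_t,t)$. This class contains all the estimators constructed in \cite{EOO}.

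Let $K$ be the covariance operator of $B^1$ on $L^2([0,1],p\,dt)$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ have sum $1$. Define $\beta\in(0,1/\lambda_1)$ by $\sum_k\lambda_k/(1-\beta\lambda_k)=2$, and put
\begin{equation}\label{const}
I=\beta+\frac12\sum_k\log(1-\beta\lambda_k),\qquad
\sigma^2=\frac4\beta-2\sum_k\lambda_k^2,\qquad \kappa=\frac{\beta\sigma}2.
\end{equation}
We prove that for each fixed $H\in(0,1)$, as $d\to\infty$,
\begin{align}
-\log\rho_d&=dI+(\kappa+o(1))\sqrt{d\log d},\label{m1}\\
-\log\rho^{\rm ad}_d&=dI+\Big(\kappa\sqrt{\tfrac{2H+1}{2H+2}}+o(1)\Big)\sqrt{d\log d},\label{m2}\\
-\log\rho^{\rm mem}_d&=dI_*+\Big(\tfrac{\sqrt6}4+o(1)\Big)\sqrt{d\log d},\label{m3}
\end{align}
where $I_*=(1-\log2)/2\approx0.153$ is strictly smaller than $I$. For $H=1/2$ one has $\beta=\omega^2/2$, where $\omega\in(0,\pi/2)$ solves $\tan\omega=2\omega$. This gives $I=(\omega^2+\log\cos\omega)/2\approx0.214$ and $\kappa\approx0.725$.

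The second terms can be explained as follows. A good estimator reports $0$ unless $\|X\|^2$ exceeds a threshold near $2d$. When $\|\theta\|^2=d+O(\sqrt d)$, this costs an excess risk of order $\sqrt d$. The cost is repaid by switching, with probability about $d^{-1/2}$, to a James-Stein estimator, which saves an amount of order $d$. An adapted estimator can recognize the least favorable drifts only during a final period of length about $d^{-1/(4H+4)}$. It saves less by switching, so it must switch more often.

The papers above construct particular estimators of the drift and do not determine the best possible improvement. In $\mathbb R^d$, the closest work we know is that of Hansen \cite{Ha}. He finds the lowest risk among orthogonally invariant estimators that satisfy the sufficient condition for minimaxity of Efron and Morris. Our lower bounds assume only (\ref{dom}). The problem of doing well at a point under a constraint on the maximum risk is studied by Bickel \cite{Bi}, and our change of measure follows the idea of the constrained risk inequality of Brown and Low \cite{BL}. The number $I_*$ is the familiar Cram\'er rate of $P(\chi^2_d>2d)$, which the positive-part rule with $a=2(d-2)$ already reaches. To our knowledge, the expansions (\ref{m1})--(\ref{m3}) are new.

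In Section 3 we prove the lower bounds on the risk. In Section 4 we first give a closed-form adapted estimator, which dominates $X$ for every $d\ge4$ and reaches the exponent $I$. We then construct, for large $d$, estimators that also reach the second terms.

\section{Preliminaries}

The positive constants $c,C$ may change from line to line. They depend only on $H$ and on the parameters $\gamma,\eps$ fixed below. The same holds for the $o(\cdot)$ terms and for the meaning of ``large $d$''. We use $P_f$ for the law of $f+B$ whenever $f$ is continuous.

The number $I$ is the maximum of the concave function $b\mapsto b+\frac12\sum\log(1-b\lambda_k)$. Taking $b=1/2$ and using $\prod(1-\lambda_k/2)>1/2$, we get $I>I_*$. If $K$ is replaced by the number $1$, then (\ref{const}) gives $\beta=1/2$, $I=I_*$, $\sigma^2=6$ and $\kappa=\sqrt6/4$.

Put $Q=\|X\|^2$ and $V=\langle X,KX\rangle$, where $K$ acts on each coordinate. Then
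\begin{equation}\label{mom}
\begin{gathered}
E_fQ=d+\|f\|^2,\\
\Var_fQ=4\langle f,Kf\rangle+2d\sum\lambda_k^2=4E_fV-2d\sum\lambda_k^2.
\end{gathered}
\end{equation}
More generally, if $Y$ has $d$ independent Gaussian coordinates in a Hilbert space, each with a covariance of trace at most $\tau$, then
\begin{equation}\label{var}
\Var\|Y\|^2\le4\tau\|EY\|^2+2d\tau^2.
\end{equation}

Define a probability $\tP$ by
\begin{equation}\label{tilt}
\frac{d\tP}{dP_0}=e^L,\qquad L=dI+\frac\beta2(Q-2d).
\end{equation}
Under $\tP$ the coordinates of $X$ are independent centered Gaussian processes with covariance $K(1-\beta K)^{-1}$. Variances of linear functionals are therefore at most $(1-\beta\lambda_1)^{-1}$ times their values under $P_0$. The new eigenvalues are $\lambda_k+\mu_k$, where $\mu_k=\beta\lambda_k^2/(1-\beta\lambda_k)$. The definition of $\beta$ gives
\begin{equation}\label{mu}
\sum\mu_k=1,\quad \sum\lambda_k\mu_k=\frac1\beta-\sum\lambda_k^2,\quad \tE Q=2d,\quad \tE V=\frac d\beta.
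\end{equation}

After diagonalization, the next standard lemma applies to all the quadratic functionals used below. In the setting of (\ref{var}) one can take $\alpha=\tau$.

\begin{lemma}\label{quad}
Let $U=EU+\sum_k\big(\alpha_k(\zeta_k^2-1)+\alpha'_k\zeta_k\big)$, with $\zeta_k$ independent standard normal variables, $|\alpha_k|\le\alpha$ and $\Var U=v<\infty$.
\begin{enumerate}
\item[i)] If $4\alpha|z|\le1$, then $\log Ee^{z(U-EU)}\le z^2v$. For $y>0$,
\[P(|U-EU|>y)\le2\exp\Big(-\min\Big\{\frac{y^2}{4v},\frac y{8\alpha}\Big\}\Big).\]
\item[ii)] Along any sequence with $d\to\infty$, $\alpha\le1$, $v\asymp d$ and $y\asymp\sqrt{d\log d}$, we have $\log P(U-EU>y)\sim-y^2/(2v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[\log Ee^{z(U-EU)}=\sum_k\Big(-z\alpha_k-\frac12\log(1-2z\alpha_k)+\frac{z^2\alpha_k'^2}{2(1-2z\alpha_k)}\Big).\]
For $4\alpha|z|\le1$ this differs from $z^2v/2$ by at most $2\alpha|z|^3v$. Chernoff's bound gives i). The G\"artner-Ellis theorem \cite[Section 2.3]{DZ}, applied to $(U-EU)/y$ with speed $y^2/v$, gives ii).
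\end{proof}

The power $2H+2$ in (\ref{m2}) measures how well $Q$ can be predicted. Put
\[\hQ_s=\|X_{\cdot\wedge s}\|^2+m_s,\qquad L_s=\log E_0[e^L\mid\mathcal F_s],\]
where the constant $m_s$ is chosen so that $\tE\hQ_s=2d$. Both variables are $\mathcal F_s$-measurable, and $\hQ_1=Q$.

\begin{lemma}\label{pred}
Let $s=1-u$ with $0<u\le1/2$.
\begin{enumerate}
\item[i)] We have $|m_s|\le Cd$. Under $\tP$, Lemma \ref{quad} applies to the centered variable $Q-\hQ_s$ with $v\le Cdu^{2H+2}$ and $\alpha\le Cu^{H+1}$.
\item[ii)] We have $\tE e^{(L_s-L)/2}\le\exp(-cdu^{2H+2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The variable $Q-\|X_{\cdot\wedge s}\|^2$ is the sum of the $d$ independent terms
\[p\int_s^1(X^i_t-X^i_s)(X^i_t+X^i_s)\,dt.\]
By the Minkowski and H\"older inequalities, each has norm at most $Cu^{H+1}$ in $L^2(\tP)$. The three bounds follow.

ii) The left side equals $E_0e^{(L+L_s)/2}$, which factorizes over the coordinates. We may thus take $d=1$. Write $L_s=I+\beta(Q'-2)/2$, so that $Q'$ is nonnegative and $\mathcal F_s$-measurable. The derivative of $q\mapsto e^{\beta q/4}$ is at least $\beta/4$ on $[0,\infty)$. Hence
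\[1-E_0e^{(L+L_s)/2}=\tfrac12E_0\big(e^{L/2}-e^{L_s/2}\big)^2\ge c\,E_0(Q-Q')^2.\]
Use the representation of Mandelbrot and Van Ness \cite{MV},
\[B_t=c_H\int_{-\infty}^t\big((t-r)^{H-1/2}-(-r)_+^{H-1/2}\big)dW_r,\]
and put $Z=B_s(W_1-W_s)$. Then $E[ZQ']=0$ and $EZ^2\le u$. Since $\Gamma(t,s)\ge s^{2H}/2$ for $t\ge s$, Wick's formula gives
\[E[ZQ]=2pc_H\int_s^1\Gamma(t,s)\frac{(t-s)^{H+1/2}}{H+1/2}\,dt\ge cu^{H+3/2}.\]
By the Cauchy-Schwarz inequality, $E_0(Q-Q')^2\ge cu^{2H+2}$.
\end{proof}

\section{Lower bounds for the risk at zero drift}

\begin{theorem}\label{lower}
For fixed $H\in(0,1)$, as $d\to\infty$,
\begin{align*}
\rho_d&\ge\exp\big(-dI-(\kappa+o(1))\sqrt{d\log d}\big),\\
\rho_d^{\rm ad}&\ge\exp\Big(-dI-\Big(\kappa\sqrt{\tfrac{2H+1}{2H+2}}+o(1)\Big)\sqrt{d\log d}\Big),\\
\rho_d^{\rm mem}&\ge\exp\big(-dI_*-(\sqrt6/4+o(1))\sqrt{d\log d}\big).
\end{align*}
\end{theorem}

\begin{proof}
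Let $\delta$ satisfy (\ref{dom}). Fix $\gamma>0$ and put $x=\sigma\sqrt{\gamma d\log d}$, so that $\beta x/2=\kappa\sqrt{\gamma d\log d}$.

\emph{Step 1: a prior.} The fractional integral $I_{0^+}^{H+1/2}$ is an isomorphism from $L^2$ onto the Cameron-Martin space (see \cite{DU}). Smooth functions that vanish near $0$ belong to $M$. They include the images of $C_c^\infty(0,1)$, so $M$ is dense in the Cameron-Martin space. By the Cameron-Martin formula and Fatou's lemma, $\R(\cdot,\delta)$ is lower semicontinuous on that space. Thus (\ref{dom}) holds on all of it.

Let $e_k$ be the normalized eigenfunctions of $K$. Let $\Pi$ be the law of the drift with coordinates $\theta^i=\sum_k\sqrt{\mu_k}\zeta_{ik}e_k$, where the $\zeta_{ik}$ are independent standard normal variables. Since $\sum\mu_k/\lambda_k<\infty$, the Cameron-Martin space carries $\Pi$. Moreover $\int P_\theta\,\Pi(d\theta)=\tP$. By (\ref{mu}), the central limit theorem and Chebyshev's inequality, the set
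\[\Theta=\Big\{\sqrt d\le\|\theta\|^2-d\le2\sqrt d,\quad\langle\theta,K\theta\rangle\le d\sum\lambda_k\mu_k+d^{3/4}\Big\}\]
has $\Pi(\Theta)\ge c$ for large $d$. Let $\bar P$ be the law of $X$ when $\theta$ has law $\Pi(\cdot\mid\Theta)$. Then $\bar P\le C\tP$. For $\theta\in\Theta$, (\ref{mom}) and (\ref{mu}) give $E_\theta Q\le2d+2\sqrt d$ and $cd\le\Var_\theta Q\le(\sigma^2+o(1))d$. Lemma \ref{quad} ii) yields
\begin{equation}\label{md}
\bar P(Q>2d+x)\le d^{-\gamma/2+o(1)}.
\end{equation}

\emph{Step 2: arbitrary estimators.} Suppose that for infinitely many $d$ we can choose $\delta$ with
\begin{equation}\label{small}
\R(0,\delta)\le\exp(-dI-\beta x/2-\sqrt d).
\end{equation}
The event $A=\{\|\delta\|>1/d\}$ has $P_0(A)\le d^2\R(0,\delta)$. By (\ref{tilt}),
\[\tP(A\cap\{Q\le2d+x\})\le d^2e^{-\sqrt d}.\]
With (\ref{md}), this gives $\bar P(A)\le d^{-\gamma/2+o(1)}$. In any Hilbert space,
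\begin{equation}\label{gain}
\|\theta\|^2-\|\delta-\theta\|^2\le\min\{\|\theta\|^2,\,2\|\theta\|\|\delta\|\}.
\end{equation}
For $\theta\in\Theta$, the left side has expectation at least $\sqrt d$, by (\ref{dom}). Averaging over $\Theta$, we obtain
\[\sqrt d\le2d\,\bar P(A)+o(1)\le d^{1-\gamma/2+o(1)}+o(1).\]
This is impossible if $\gamma>1$, which proves the first bound.

\emph{Step 3: adapted estimators.} Assume (\ref{small}) with $\delta$ adapted. Fix $0<\eps<1/8$, and put $u=d^{-1/(4H+4)+\eps}$ and $s=1-u$. The mean of $\|\theta1_{[s,1]}\|^2$ under $\Pi$ is at most $\tE\|X1_{[s,1]}\|^2\le Cdu$. By Markov's inequality, we can add a condition $\|\theta1_{[s,1]}\|^2\le Cdu$ to the definition of $\Theta$ and keep $\Pi(\Theta)\ge c$. The estimates above remain valid.

The event $A'=\{\|\delta1_{[0,s]}\|>1/d\}$ belongs to $\mathcal F_s$ and is contained in $A$. With $w=d^{1/2+\eps}$, Lemmas \ref{quad} i) and \ref{pred} ii) give
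\begin{align*}
\tP(A')&\le\tP(A'\cap\{L_s\le dI\})+\tP(L>dI+w)+\tP(L-L_s<w)\\
&\le d^2e^{-\sqrt d}+2e^{-cd^{2\eps}}+\exp(w/2-cdu^{2H+2}).
\end{align*}
Since $du^{2H+2}\ge d^{1/2+2\eps}$, it follows that $d\,\bar P(A')\to0$. Apply (\ref{gain}) on $[0,s]$ and on $[s,1]$, add the two inequalities, and average. We get
\[\sqrt d\le2d\,\bar P(A')+Cdu\,\bar P(A)+o(1)\le d^{1-\frac1{4H+4}+\eps-\frac\gamma2+o(1)}+o(1).\]
This is impossible if $\gamma>\frac{2H+1}{2H+2}+2\eps$, which proves the second bound.

\emph{Step 4: memoryless estimators.} Let $\delta_t=g(X_t,t)$. For $\vartheta\in\mathbb R^d$, let $Y$ be normal with mean $\vartheta$ and identity covariance. For each $\eta>0$, some $\theta\in M$ equals $t^H\vartheta$ on $[\eta,1]$. Using (\ref{dom}) and letting $\eta\to0$, we find
\[\int_0^1E\big|t^{-H}g(t^HY,t)-\vartheta\big|^2\,pt^{2H}dt\le d.\]
Put $\bar g(y)=\int_0^1t^{-H}g(t^Hy,t)\,pt^{2H}dt$. By Jensen's inequality, $\bar g(Y)$ has risk at most $d$ at every $\vartheta$, and at most $\R(0,\delta)$ at $\vartheta=0$. The prior of Step 1 and the argument of Step 2 apply to this model, with $K$ replaced by the number $1$. They give the third bound.
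\end{proof}

The family (\ref{eoo}) misses even the second term of (\ref{m3}). Its members and their positive parts satisfy $|\delta_t|\ge(1-2dt^{2H}/|X_t|^2)_+|X_t|$. By Stirling's formula,
\[\R(0,\delta)\ge E\big[(\chi_d^2-2d)_+^2/\chi_d^2\big]\ge cd^{-3/2}e^{-dI_*}.\]

\section{Optimal James-Stein type estimators}

For $h>0$ write $X^{(h)}_r=h^{-H}X_{hr}$, $0\le r\le1$. Under $P_\theta$ this process has law $P_{\theta^{(h)}}$. To reach the exponent $I$, we shrink according to the running average
\[S_t=\|X^{(t)}\|^2=\frac p{t^p}\int_0^t|X_s|^2ds.\]

\begin{theorem}\label{explicit}
Let $H\in(0,1)$, $d\ge4$, $1\le m<(d-1)/2$ and $a=(1-\frac1{2m})(2d-2-4m)$. The adapted estimator
\[\delta_t=\big(1-(a/S_t)^m\big)_+X_t\]
satisfies $\R(\theta,\delta)<d$ for all $\theta\in M$. For $m=\sqrt d/2$,
\[\R(0,\delta)\le\frac d{1-\beta\lambda_1}\exp(-dI+2\beta\sqrt d).\]
\end{theorem}

\begin{proof}
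Put $\psi(S)=\min\{1,(a/S)^m\}$ and $\Phi(S)=2\psi(S)+\int_S^\infty\psi^2$. The function $\Phi$ is positive, bounded and Lipschitz. For $S\ne a$,
\begin{equation}\label{ode}
\Phi'=-\psi^2-2|\psi'|,\qquad \Phi+S\psi^2+4S|\psi'|\le2d\psi.
\end{equation}
Indeed, the left side of the inequality is $2+\frac{2m}{2m-1}a$ for $S<a$. For $S>a$ it is $\psi\,(2+4m+\frac{2m}{2m-1}S\psi)$, and $S\psi\le a$.

Let $\Delta_t=E_\theta|\delta_t-\theta_t|^2-dt^{2H}$ and $y_t=|X_t|^2/t^{2H}$. We evaluate $\psi$ and $\Phi$ at $S_t$, noting that $P_\theta(S_t=a)=0$. Gaussian integration by parts gives
\[\Delta_t=E_\theta\Big[\psi^2|X_t|^2-2dt^{2H}\psi-4\psi'X_t\cdot\frac p{t^p}\int_0^t\Gamma(t,s)X_s\,ds\Big].\]
Since $|\Gamma(t,s)|\le t^Hs^H$, the last term in the bracket is at most
\[4t^{2H}|\psi'|\sqrt{y_tS_t}\le2t^{2H}|\psi'|(y_t+S_t)\]
in absolute value. Using (\ref{ode}) and $dS_t/dt=p(y_t-S_t)/t$, we obtain
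\[p\Delta_t\le-pt^{2H}E_\theta\big[\Phi+(y_t-S_t)\Phi'\big]=-E_\theta\frac d{dt}\big(t^p\Phi(S_t)\big).\]
Integration gives $\R(\theta,\delta)-d\le-E_\theta\Phi(S_1)<0$.

For $m=\sqrt d/2$ we have $a\ge2d-4\sqrt d$. By self-similarity and (\ref{tilt}),
\[\R(0,\delta)=E_0|\delta_1|^2\le E_0\big[|X_1|^21_{\{Q>a\}}\big]\le e^{-dI+2\beta\sqrt d}\,\tE|X_1|^2.\]
Finally, $\tE|X_1|^2\le d/(1-\beta\lambda_1)$.
\end{proof}

To reach the second terms we use estimators that report $0$ on an event $G_t$, and otherwise follow the positive-part James-Stein rule:
\begin{equation}\label{switch}
\delta_t=1_{G_t^c}\,J_t,\qquad J_t=\Big(1-\frac{(d-2)t^{2H}}{|X_t|^2}\Big)_+X_t.
\end{equation}
We keep the notation $\Delta_t$ for the risk difference at time $t$.

\begin{lemma}\label{sw}
For $d\ge16$, $t>0$ and any event $G_t$,
\begin{align}
\Delta_t&\le|\theta_t|^2P_\theta(G_t)-\frac{(d-2)^2t^{4H}}{|\theta_t|^2+dt^{2H}},\label{s1}\\
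\Delta_t&\le|\theta_t|^2-(d-3\sqrt d)t^{2H}-P_\theta(G_t^c)\frac{|\theta_t|^4}{|\theta_t|^2+dt^{2H}}.\label{s2}
\end{align}
\end{lemma}

\begin{proof}
By scaling, take $t=1$. Write $G=G_1$, $b=|\theta_1|^2$ and $\ell=|J_1-\theta_1|^2$. The positive part improves on the James-Stein rule, whose risk is $d-(d-2)^2E|X_1|^{-2}$ \cite[Section 5.5]{LC}. By Jensen's inequality, $E\ell\le d-(d-2)^2/(b+d)$. The loss of $\delta_1$ is $b1_G+\ell1_{G^c}$, and (\ref{s1}) follows.

The map $X_1\mapsto J_1$ is $2$-Lipschitz, so the Gaussian Poincar\'e inequality gives $\Var\ell\le16E\ell\le16d$. Hence $E[\ell1_{G^c}]\le P(G^c)E\ell+2\sqrt d$, and
\[\Delta_1\le b-d+2\sqrt d-P(G^c)(b-E\ell).\]
Since $b-E\ell\ge b^2/(b+d)-4$, we obtain (\ref{s2}).
\end{proof}

Choose $C_0\ge3$ such that $E[\chi_d^2;\chi_d^2>C_0d]\le e^{-2dI}$ for all $d$. Since $|J_t|\le|X_t|$, the estimator (\ref{switch}) satisfies
\begin{equation}\label{null}
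\R(0,\delta)\le C_0d\,\sup_tP_0(G_t^c)+e^{-2dI}.
\end{equation}

Next, let $Y$ be a Gaussian vector in a Hilbert space, with $\|EY\|^2=b$ and variance at most $1$ in every direction. Let $G\subset\{\|Y\|^2\le C_0d\}$. There is a constant $c_1>0$ such that, for large $d$,
\begin{equation}\label{star}
bP(G)\ge\frac{(d-2)^2}{b+d}\quad\Longrightarrow\quad b\le4C_0d\ \text{ and }\ P(G)\ge c_1.
\end{equation}
Indeed, if $b>4C_0d$, then on $G$ the component of $Y-EY$ along $EY$ is below $-\sqrt b/2$. Thus $P(G)\le e^{-b/8}$, which contradicts the hypothesis for large $d$. The bound on $P(G)$ follows from the bound on $b$.

We now define the tests from which $G_t$ is built. Fix $0<\gamma<1$ and $0<\eps<1/8$, and put
\begin{gather*}
x=\sigma\sqrt{\gamma d\log d},\qquad w=d^{1/2+\eps},\qquad u=d^{-1/(4H+4)-\eps},\\
n=\lfloor du\rfloor,\qquad s_j=e^{-j/d}\quad(0\le j\le n).
\end{gather*}
Note that $1-s_j\le u$. Consider the sets of paths
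\begin{align*}
\mathcal E_j&=\{\hQ_{s_j}>2d+x\},\\
\mathcal A&=\{Q\ge2d-w\}\cap\Big(\{V<d/\beta-d^{7/8}\}\cup\big\{\max_{j\le n}|Q-\hQ_{s_j}|>\sqrt d\big\}\Big).
\end{align*}
On $\mathcal E_j$, the forecast of $Q$ made at time $s_j$ crosses the threshold. On $\mathcal A$, the value of $Q$ is near or above the threshold, but the path is not typical of $\tP$. The next lemma shows that a critical drift either is detected or triggers each forecast with a controlled probability.

\begin{lemma}\label{key}
The following hold for large $d$, uniformly in $0\le j\le n$.
\begin{enumerate}
\item[i)] Both $P_0(\mathcal E_j)$ and $P_0(\mathcal A)$ are at most $\exp(-dI-\beta x/2+\sqrt d)$.
\item[ii)] If $\|f\|^2\ge d-4\sqrt d$ and $P_f(\mathcal A^c\cap\mathcal E_0^c)\ge c_1$, then, uniformly in $f$,
\[\|f\|^2\le d+2x\qquad\text{and}\qquad P_f(\mathcal E_j)\ge d^{-\gamma/2-o(1)}.\]
\end{enumerate}
\end{lemma}

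\begin{proof}
Write $s=s_j$.

i) We have $u^{2H+2}\le d^{-1/2-2\eps}$. By (\ref{tilt}) and Lemmas \ref{quad} i) and \ref{pred} i),
\[P_0(\mathcal E_j)\le e^{-dI-\beta x/2}\,\tE e^{\beta(\hQ_s-Q)/2}\le\exp(-dI-\beta x/2+Cd^{1/2-2\eps}).\]
The same lemmas and (\ref{mu}) give
\[\tP(|Q-\hQ_s|>\sqrt d)\le2e^{-cd^{1/2+2\eps}},\qquad\tP(V<d/\beta-d^{7/8})\le2e^{-cd^{3/4}}.\]
Hence $P_0(\mathcal A)\le e^{-dI+\beta w/2}\tP(\mathcal A)\le\exp(-dI-cd^{1/2+2\eps})$ for large $d$.

ii) Since $P_f(Q\le2d+x)\ge c_1$, Chebyshev's inequality and (\ref{var}) give
\[d+\|f\|^2\le2d+x+C(\|f\|+\sqrt d).\]
Thus $\|f\|^2\le d+2x$, and both $Q$ and $V$ have variance at most $Cd$. With probability at least $c_1/2$, the path lies outside $\mathcal A$ and satisfies $|Q-E_fQ|\le C\sqrt d$. On this event $Q\ge2d-w$, because $E_fQ\ge2d-4\sqrt d$. By the definition of $\mathcal A$, we then have
\[V\ge d/\beta-d^{7/8}\qquad\text{and}\qquad|\hQ_s-E_fQ|\le C\sqrt d.\]

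We apply Chebyshev's inequality to each of these two statements. The first gives $E_fV\ge d/\beta-o(d)$. By (\ref{mom}), it follows that $\Var_fQ\ge(\sigma^2-o(1))d$. The second, with (\ref{var}), gives
\[|E_f\hQ_s-E_fQ|\le C(\sqrt d+\|f_{\cdot\wedge s}\|).\]
As $E_f\hQ_s\ge\|f_{\cdot\wedge s}\|^2-Cd$, we deduce that $\|f_{\cdot\wedge s}\|^2\le Cd$. Consequently $E_f\hQ_s\ge2d-C\sqrt d$.

Up to an additive constant, $Q-\hQ_s$ equals $p\int_s^1|X_t|^2dt-p(1-s)|X_s|^2$. By (\ref{var}) with $\tau=pu$, each of these two terms has variance at most $Cdu=o(d)$. Therefore
\[(\sigma^2-o(1))d\le\Var_f\hQ_s\le Cd.\]
Lemma \ref{quad} ii), applied to $\hQ_s$ with $y=x+C\sqrt d$, completes the proof.
\end{proof}

Put $t_k=e^{k/d}$ for $k\in\mathbb Z$. Our three choices of $G_t$ are
\begin{align}
G_t&=\{X\notin\mathcal A\cup\mathcal E_0\},\label{g1}\\
G_t&=\{|X_t|^2\le C_0dt^{2H}\}\cap\{X^{(t_k)}\notin\mathcal A\}\cap\bigcap_{j=0}^n\{X^{(t_{k+j})}\notin\mathcal E_j\},\label{g2}\\
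G_t&=\big\{|X_t|^2\le\big(2d+\sqrt{6\gamma d\log d}\big)t^{2H}\big\},\label{g3}
\end{align}
where in (\ref{g2}) the integer $k$ is determined by $t_k<t\le t_{k+1}$. The event $\{X^{(t_{k+j})}\in\mathcal E_j\}$ involves $X$ only up to time $t_{k+j}s_j=t_k$. So (\ref{g2}) is well defined even if $t_{k+j}>1$, and it gives an adapted estimator. The choice (\ref{g3}) gives a memoryless one.

\begin{theorem}\label{upper}
Fix $H\in(0,1)$, $0<\gamma<1$ and $0<\eps<1/8$. In case (\ref{g2}), assume also that $\gamma<\frac{2H+1}{2H+2}-2\eps$. For $d\ge d_0(H,\gamma,\eps)$, each of the three estimators (\ref{switch}) satisfies $\R(\theta,\delta)<d$ for all $\theta\in M$. Moreover,
\[-\log\R(0,\delta)\ge
\begin{cases}
dI+\kappa\sqrt{\gamma d\log d}-2\sqrt d&\text{in cases (\ref{g1}) and (\ref{g2})},\\
dI_*+\frac{\sqrt6}4\sqrt{\gamma d\log d}-2\sqrt d&\text{in case (\ref{g3})}.
\end{cases}\]
\end{theorem}

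\begin{proof}
In the first two cases, the bound at $0$ follows from (\ref{null}), Lemma \ref{key} i), self-similarity and a union bound over at most $d+3$ events. In the third it follows from (\ref{null}) and the Chernoff bound $P(\chi^2_d>2d+y)\le e^{-dI_*-y/4}$. It remains to prove domination.

\emph{Case (\ref{g1}).} Write $G=G_t$ and $b=\|\theta\|^2$. Integrating (\ref{s1}) and (\ref{s2}) against $p\,dt$ and using the Cauchy-Schwarz inequality, we get
\begin{align*}
\R(\theta,\delta)-d&\le bP_\theta(G)-\frac{(d-2)^2}{b+d},\\
\R(\theta,\delta)-d&\le b-d+3\sqrt d-P_\theta(G^c)\frac{b^2}{b+d}.
\end{align*}
Suppose that $\R(\theta,\delta)\ge d$. The first line and (\ref{star}) give $P_\theta(G)\ge c_1$. The second gives $b\ge d-3\sqrt d$. By Lemma \ref{key} ii) with $j=0$, the right side of the second line is at most $2x+3\sqrt d-d^{1-\gamma/2-o(1)}$. This is negative for large $d$, a contradiction.

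\emph{Case (\ref{g3}).} Suppose that $\Delta_t\ge0$ for some $t>0$, and put $b=|\theta_t|^2/t^{2H}$. As before, Lemma \ref{sw} and (\ref{star}) give $P_\theta(G_t)\ge c_1$ and $b\ge d-3\sqrt d$. Chebyshev's inequality then gives $b\le d+C\sqrt{d\log d}$. So $|X_t|^2/t^{2H}$ has mean at least $2d-3\sqrt d$ and variance $4b+2d\sim6d$. By Lemma \ref{quad} ii), $P_\theta(G_t^c)\ge d^{-\gamma/2-o(1)}$. Now (\ref{s2}) gives $\Delta_t<0$, a contradiction.

\emph{Case (\ref{g2}).} By (\ref{s1}) and (\ref{star}),
\begin{equation}\label{unsafe}
\Delta_t\ge0\quad\Longrightarrow\quad\Delta_t\le|\theta_t|^2\le4C_0dt^{2H}\ \text{ and }\ P_\theta(G_t)\ge c_1.
\end{equation}
Suppose that $\R(\theta,\delta)\ge d$. Then the continuous function $h\mapsto\int_0^h\Delta_t\,dt$ attains its maximum over $[0,1]$ at some $t^*>0$. Hence
\begin{equation}\label{back}
\int_h^{t^*}\Delta_t\,dt\ge0\qquad\text{for all }0\le h\le t^*.
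\end{equation}
Choose $k$ with $t_k<t^*\le t_{k+1}$, and put $f=\theta^{(t_k)}$. By (\ref{back}), some $t\in(t_k,t^*]$ has $\Delta_t\ge0$. From (\ref{unsafe}) and (\ref{g2}) we get
\begin{equation}\label{pass}
P_f(\mathcal A^c\cap\mathcal E_0^c)\ge c_1.
\end{equation}

By (\ref{unsafe}) again, $p\int_{t_k}^{t^*}\Delta_t\,dt\le4C_0d(t_{k+1}^p-t_k^p)\le Ct_k^p$. Thus (\ref{back}) gives $p\int_{st_k}^{t_k}\Delta_t\,dt\ge-Ct_k^p$ for every $s\in[0,1]$. Inserting (\ref{s2}) and substituting $t=t_kr$, we obtain
\begin{multline}\label{budget}
p\int_s^1P_\theta(G^c_{t_kr})\frac{|f_r|^4}{|f_r|^2+dr^{2H}}\,dr\\
\le p\int_s^1|f_r|^2\,dr-(d-3\sqrt d)(1-s^p)+C.
\end{multline}

The left side is nonnegative, so the choice $s=0$ gives $\|f\|^2\ge d-4\sqrt d$. Together with (\ref{pass}), this allows us to apply Lemma \ref{key} ii) to $f$. If $1\le j\le n$ and $s_j<r\le s_{j-1}$, then $t_{k-j}<t_kr\le t_{k-j+1}$. By (\ref{g2}), the event $G^c_{t_kr}$ contains $\{X^{(t_k)}\in\mathcal E_j\}$. Therefore
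\[P_\theta(G^c_{t_kr})\ge d^{-\gamma/2-o(1)}\qquad\text{for all }s_n<r\le1.\]

Next put $\tau=1-s_n^p\sim pu$ and $b=p\int_{s_n}^1|f_r|^2\,dr$. The choice $s=s_n$ in (\ref{budget}) gives $b\ge(d-3\sqrt d)\tau-C\ge d\tau/2$. By the Cauchy-Schwarz inequality,
\[p\int_{s_n}^1\frac{|f_r|^4}{|f_r|^2+dr^{2H}}\,dr\ge\frac{b^2}{b+d\tau}\ge\frac{d\tau}6.\]

Finally, return to (\ref{budget}) with $s=0$. The last two displays bound its left side from below, and $\|f\|^2\le d+2x$ bounds its right side from above. We find
\[d^{1-\frac1{4H+4}-\eps-\frac\gamma2-o(1)}\le2x+4\sqrt d=d^{1/2+o(1)}.\]
For large $d$ this contradicts $\gamma<\frac{2H+1}{2H+2}-2\eps$. None of the constants depends on $\theta$, so the proof is complete.
\end{proof}

Let $\gamma$ increase to $1$ in cases (\ref{g1}) and (\ref{g3}). In case (\ref{g2}), let $\eps\to0$ and let $\gamma$ increase to $\frac{2H+1}{2H+2}$. The resulting bounds match those of Theorem \ref{lower}.

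\begin{corollary}
For every fixed $H\in(0,1)$, the expansions (\ref{m1}), (\ref{m2}) and (\ref{m3}) hold as $d\to\infty$. They remain true if the inequality in (\ref{dom}) is required to be strict for all $\theta\in M$.
\end{corollary}

\end{document}
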